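# On the Global Convergence of the Basic Boggs–Tolle–Kearsley SQP Algorithm: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boggs, Tolle and Kearsley (1995*a*) state that, for a small penalty parameter and under compactness and regularity assumptions, every limit point of their basic sequential quadratic programming (SQP) algorithm satisfies the first order conditions. Their decrease test for the merit function appears in two forms, one using the slope of an approximate merit function and one using the true slope. For the first form we give a short, self-contained proof of the full conclusion. For the second, which is the one printed in their algorithm, we show that the statement is false and prove a necessary and sufficient condition for its conclusion. To make the algorithm well defined, we keep its feasibility tolerance positive and count among the iterates the trial points at which the true merit function is evaluated.

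**Keywords:** Sequential Quadratic Programming, Merit Functions, Global Convergence, Line Search

## 1. Introduction

Let $f:\mathcal R^n\to\mathcal R$ and $g:\mathcal R^n\to\mathcal R^m$ be twice continuously differentiable. For the problem

$$\min_x\ f(x)\quad\text{subject to: } g(x)\le 0, \tag{1}$$

an SQP method moves from $x^k$ along the solution of

$$\min_\delta\ \nabla f(x^k)^{\mathrm t}\delta+\tfrac12\delta^{\mathrm t}B^k\delta\quad\text{subject to: } \nabla g(x^k)^{\mathrm t}\delta+g(x^k)\le0, \tag{2}$$

where $B^k$ is symmetric and positive definite. Background can be found in (Boggs and Tolle 1995).

The algorithm of (Boggs, Tolle and Kearsley 1995*a*), a paper we call BTK, chooses steplengths with a cheap approximation to a merit function. The true merit function is consulted only inside a tube about the feasible set. If it fails to decrease enough, the tolerance $\eta$ defining the tube is reduced.

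BTK outline a convergence proof with two cases, according to whether $\eta$ is eventually constant or tends to zero. The second case arises because their comparison of the two merit functions excludes a neighborhood of the first order points. In that case the outline yields only a subsequence of steps tending to zero, although the theorem concerns every limit point. Longer analyses appear in (Boggs, Tolle and Kearsley 1995*b*) and (Boggs, Kearsley and Tolle 1999). We have not had access to those two texts, so our comparisons and our counterexample refer to BTK alone.

Two observations shorten the proof. First, descent follows from comparing the solution of (2) with one explicit vector, without multipliers or active sets. Second, the two merit functions can be compared throughout one fixed tube, with no neighborhood excluded. Hence *the case $\eta\to0$ never occurs*, and what remains is the usual backtracking argument.

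The merit function is of the type introduced by Fletcher (1970). Using the penalty term to absorb the variation of the multiplier estimate is a standard idea for such functions; see (Powell and Yuan 1986) and (Goyens, Eftekhari and Boumal 2024). Our counterexample is inspired by Ascher and Osborne (1987), who showed that Newton's method can cycle when its line search uses a norm that changes with the iterate.

Section 2 proves three estimates for the merit functions. Section 3 gives the algorithm and the convergence theorem. Section 4, which the proof does not need, shows that the statement in BTK requires correction.

## 2. Estimates for the merit functions

Following BTK, attach slack variables $z\ge0$ to $x$. Write $w=(x,z)$ and $Z=\operatorname{diag}(z)$, and let $e$ be the vector of ones. Define

$$\bar c(w)=g(x)+z,\qquad \bar A(w)=\nabla g(x)^{\mathrm t}\nabla g(x)+Z,\qquad \bar\lambda(w)=-\bar A(w)^{-1}\nabla g(x)^{\mathrm t}\nabla f(x).$$

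The feasible set is $\mathcal C_0=\{w:\bar c(w)=0,\ z\ge0\}$. For a penalty parameter $d>0$, the merit function and its approximation at $w^k$ are

$$\begin{aligned}
\psi_d(w)&=f(x)+\bar c(w)^{\mathrm t}\bar\lambda(w)+\tfrac1d\,\bar c(w)^{\mathrm t}\bar A(w)^{-1}\bar c(w),\\
\psi_d^k(w)&=f(x)+\bar c(w)^{\mathrm t}\bar\lambda(w^k)+\tfrac1d\,\bar c(w)^{\mathrm t}\bar A(w^k)^{-1}\bar c(w).
\end{aligned}$$

Fix $\sigma\in(0,1/2)$, a compact set $\mathcal G\subset\mathcal R^n\times\mathcal R^m_+$, and a compact set $\mathcal B$ of symmetric positive definite matrices containing the $B^k$. The assumptions of BTK are as follows.

**A1:** $\bar A$ is positive definite on $\mathcal G$.

**A2:** For all data in $\mathcal G\times\mathcal B$, problem (2) is feasible and the strong second order sufficient conditions hold at its solution.

**A3:** $\mathcal G$ contains a first order point of (1).

As in (Boggs and Tolle 1995), the conditions in A2 include linear independence of the active constraint gradients. We use A2 only to know that the steps exist and are bounded, and we do not use A3.

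Let $w=w^k\in\mathcal G$ be the current point and let $\delta$ solve (2). Put $c=\bar c(w)$ and $A=\bar A(w)$. The step is $p=(\delta,q)$, where $q$ is defined by

$$\nabla g(x)^{\mathrm t}\delta+q=-c. \tag{3}$$

Thus $z+q\ge0$ is the slack vector of (2). For $\alpha\in(0,1]$ put $w_\alpha=w+\alpha p$ and $c_\alpha=\bar c(w_\alpha)$. The two merit functions agree at $w$, but their slopes may differ. We call

$$D=\nabla\psi_d^k(w)^{\mathrm t}p\qquad\text{and}\qquad \bar D=\nabla\psi_d(w)^{\mathrm t}p$$

the *frozen slope* and the *true slope*.

In this section and the next, $d\le1$. The letter $K$ denotes positive constants, not always the same, that depend only on $f,g,\mathcal G,\mathcal B$. "Small $d$" means $d$ below a threshold depending only on these data and $\sigma$.

The steps are bounded. Indeed, at any point of $\mathcal G$, linear independence of the active gradients gives a vector satisfying all the constraints of (2) strictly. That vector stays feasible at nearby points, so the optimal value of (2) is locally bounded above, uniformly over $\mathcal B$. Since the matrices are uniformly positive definite, $\delta$ is locally bounded. Compactness and (3) give $\|p\|\le K$.

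All the $w_\alpha$ therefore lie in a fixed ball, and (3) and Taylor's theorem give

$$\|c\|\le K\|p\|,\qquad \|c_\alpha\|\le(1-\alpha)\|c\|+K\alpha^2\|p\|^2, \tag{4}$$

$$\psi_d^k(w_\alpha)\le\psi_d(w)+\alpha D+(K/d)\,\alpha^2\|p\|^2. \tag{5}$$

The first proposition is the descent estimate. Its factor $1/d$ will be needed in Proposition 3.

**Proposition 1:** There is a $\theta>0$, depending only on $f,g,\mathcal G,\mathcal B$, such that for small $d$

$$D\le-\theta N^2,\qquad\text{where } N=\big(\|p\|^2+\|c\|^2/d\big)^{1/2}.$$

**Proof:** Put $u=A^{-1}c$ and $v=-\nabla g\,u$. The definitions and (3) give

$$D=\nabla f^{\mathrm t}(\delta-v)-\tfrac2d\,c^{\mathrm t}A^{-1}c,\qquad \nabla g^{\mathrm t}v+g=Z(u-e).$$

We claim that

$$\nabla f^{\mathrm t}(\delta-v)+\tfrac12\delta^{\mathrm t}B^k\delta\le K\|u\|^2. \tag{6}$$

If $\|u\|\le1$, then $v$ is feasible for (2), so the optimality of $\delta$ bounds the left side by $\frac12v^{\mathrm t}B^kv\le K\|u\|^2$. If $\|u\|>1$, then (6) holds because its left side is bounded.

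Since $\|u\|^2\le Kc^{\mathrm t}A^{-1}c$, it follows for small $d$ that

$$D\le-\tfrac12\delta^{\mathrm t}B^k\delta-\tfrac1d\,c^{\mathrm t}A^{-1}c.$$

This suffices, because $B^k$ and $A^{-1}$ are uniformly positive definite and $\|q\|\le K\|\delta\|+\|c\|$. ∎

The second proposition shows that short steps pass the line search.

**Proposition 2:** For small $d$ and any $\eta>0$ there is an $\bar\alpha\in(0,1]$, independent of $w$ and $B^k$, such that $p\ne0$ and $0<\alpha\le\bar\alpha$ imply

$$\psi_d^k(w_\alpha)<\psi_d(w)+\sigma\alpha D \tag{7}$$

and

$$\|c_\alpha\|^2<(1-2\sigma\alpha)\max\{\|c\|^2,\eta\}. \tag{8}$$

**Proof:** By (5) and Proposition 1, inequality (7) holds when $K\alpha/d<(1-\sigma)\theta$. Let $r=\max\{\|c\|,\sqrt\eta\}$. By (4),

$$\|c_\alpha\|\le(1-\alpha)r+K\alpha^2\le(1-2\sigma\alpha)r$$

when $K\alpha\le(1-2\sigma)\sqrt\eta$. Squaring gives (8), since $0<1-2\sigma\alpha<1$. ∎

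The third compares the two merit functions on the whole tube $\|\bar c\|\le d$.

**Proposition 3:** Let $d$ be small and $\|c\|\le d$. Then

$$|\bar D-D|\le\tfrac12|D|. \tag{9}$$

If also $w_\alpha\in\mathcal G$ and $\|c_\alpha\|\le d$, then

$$|\psi_d(w_\alpha)-\psi_d^k(w_\alpha)|\le\tfrac14\sigma\alpha|D|. \tag{10}$$

**Proof:** By A1, $\bar\lambda$ and $\bar A^{-1}$ are continuously differentiable near $\mathcal G$, hence Lipschitz on a compact neighborhood of $\mathcal G$. For $w_\alpha$ in that neighborhood, subtracting the definitions gives

$$|\psi_d(w_\alpha)-\psi_d^k(w_\alpha)|\le K\alpha\|p\|\,\|c_\alpha\|\,\big(1+\|c_\alpha\|/d\big). \tag{11}$$

Divide by $\alpha$ and let $\alpha\to0$. Since $\|p\|\le N$ and $\|c\|\le\min\{d,\sqrt d\,N\}$, we obtain $|\bar D-D|\le K\sqrt d\,N^2$.

If $\|c_\alpha\|\le d$, then (4) and the inequality $\min\{a,b\}\le\sqrt{ab}$ give

$$\|c_\alpha\|\le\|c\|+\min\{d,K\|p\|^2\}\le\|c\|+\sqrt{Kd}\,\|p\|\le K\sqrt d\,N.$$

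So the right side of (11) is at most $K\alpha\sqrt d\,N^2$. As $N^2\le|D|/\theta$, both assertions hold once $K\sqrt d\le\sigma\theta/4$. ∎

## 3. The algorithm and its global convergence

We state the algorithm of BTK with its backtracking loops collected in one step. Its logical flag is omitted, since the flag is true exactly when $\|c\|^2<\eta$. The symbol $\Delta$ stands for one of the slopes $D$ and $\bar D$, chosen once for the whole run. To *reduce* $\eta$ is to replace it by $\frac12\|c\|^2$.

**Algorithm**

1. Compute $p$. If $p=0$, stop.
2. Let $\alpha$ be the first of $1,\frac12,\frac14,\dots$ that satisfies (7) and
$$\|c_\alpha\|^2<\begin{cases}(1-2\sigma\alpha)\|c\|^2&\text{if }\|c\|^2\ge\eta,\\ \eta&\text{if }\|c\|^2<\eta.\end{cases}$$
3. If $\|c\|^2\ge\eta$, set $w=w_\alpha$ and return to Step 1.
4. Otherwise do the following and return to Step 1:
   - a. if $\psi_d(w_\alpha)\ge\psi_d(w)$, reduce $\eta$ and keep $w$;
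   - b. else if $\psi_d(w_\alpha)\ge\psi_d(w)+\frac12\sigma\alpha\Delta$, reduce $\eta$ and then set $w=w_\alpha$;
   - c. else set $w=w_\alpha$.

Steps 4a–4c are Steps 7b–7d of BTK. The test is printed there with $\Delta=\bar D$, and with a constant $\sigma_1$ that the accompanying text identifies as $\sigma$. Their Proposition 3, which they invoke to justify the test, has $\Delta=D$. We treat both choices.

BTK leave three situations open, and we settle them as follows.

- If $p=0$, no $\alpha$ satisfies (7). This is the reason for the stop in Step 1.
- If $c=0$ at a reduction, the rule would give $\eta=0$, and after Step 4a the next line search would never end. In this case we halve $\eta$ instead. Every reduction thus leaves $\eta$ positive and at most half its former value.
- Step 4 evaluates $\psi_d(w_\alpha)$, which requires $\bar A(w_\alpha)$ to be invertible. We therefore understand "the iterates lie in $\mathcal G$" to include the points $w_\alpha$ tested in Step 4. Points discarded in Step 2 are unrestricted.

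**Theorem:** Assume A1–A3. There is a $\bar d>0$, depending only on $f,g,\mathcal G,\mathcal B,\sigma$, with the following property. Let $0<d\le\bar d$, let the initial point and the initial $\eta>0$ be arbitrary, and suppose that the iterates lie in $\mathcal G$, with the conventions above. Then $\eta$ is reduced only finitely often, and the algorithm either stops at a first order point of (1) or generates an infinite sequence $\{w^k\}$. In the latter case:

(i) If $\Delta=D$, then $p^k\to0$, and every limit point $w^*=(x^*,z^*)$ lies in $\mathcal C_0$ and satisfies

$$\nabla f(x^*)+\nabla g(x^*)\lambda^*=0,\qquad g(x^*)^{\mathrm t}\lambda^*=0,\qquad\lambda^*\ge0, \tag{12}$$

with $\lambda^*=\bar\lambda(w^*)$.

(ii) If $\Delta=\bar D$, the same conclusion holds if and only if $\|\bar c(w^k)\|\le d$ for infinitely many $k$. In particular, it holds if $\eta\le d^2$ initially or at any later time.

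**Proof:** Choose $\bar d$ so that Propositions 1–3 apply. By Proposition 2, every line search ends.

*The tolerance becomes constant.* Suppose Step 4 is reached with $\eta\le d^2$. Then $\|c\|<d$ and $\|c_\alpha\|<d$, so (7), (10) and (9) give

$$\psi_d(w_\alpha)-\psi_d(w)<\tfrac34\sigma\alpha D\le\tfrac12\sigma\alpha\Delta<0$$

for either choice of $\Delta$. Hence Step 4c is taken and $\eta$ is unchanged. Since each reduction at least halves $\eta$, there are finitely many reductions.

*The steps tend to zero.* Suppose the algorithm does not stop. After the last reduction, Proposition 2 gives $\alpha\ge a:=\bar\alpha/2$. Each pass through Step 3 then multiplies $\|c\|^2$ by less than $1-2\sigma a$. So eventually $\|c\|^2<\eta$, and Step 2 preserves this inequality. From then on every step is accepted in Step 4c. The values $\psi_d(w^k)$ decrease and are bounded, so

$$\psi_d(w^k)-\psi_d(w^{k+1})\to0. \tag{13}$$

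If $\Delta=D$, this difference is at least $\frac12\sigma a\theta\|p^k\|^2$ by Proposition 1. Hence $p^k\to0$.

If $\Delta=\bar D$, suppose that $I=\{k:\|\bar c(w^k)\|\le d\}$ is infinite, as it is when the final $\eta$ is at most $d^2$. For large $k\in I$, the difference in (13) is at least $\frac14\sigma a\theta\|p^k\|^2$ by (9), so $p^k\to0$ along $I$. By (4), $\|\bar c(w^{k+1})\|\le K\|p^k\|$, and therefore $k+1\in I$ for every large $k\in I$. Thus $I$ contains all large $k$, and again $p^k\to0$. Conversely, if $I$ is finite, no limit point lies in $\mathcal C_0$.

*Passage to the limit.* Let $p^k\to0$, and let $w^k\to w^*$ along a subsequence. By (4), $w^*\in\mathcal C_0$. With $Q^k=\operatorname{diag}(q^k)$, the multiplier $\mu^k\ge0$ of (2) satisfies

$$\nabla f(x^k)+B^k\delta^k+\nabla g(x^k)\mu^k=0,\qquad (Z^k+Q^k)\mu^k=0. \tag{14}$$

Multiply the first equation by $\nabla g(x^k)^{\mathrm t}$ and add the second:

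$$\big(\bar A(w^k)+Q^k\big)\mu^k=-\nabla g(x^k)^{\mathrm t}\big(\nabla f(x^k)+B^k\delta^k\big).$$

By A1, $\mu^k\to\bar\lambda(w^*)$ along the subsequence. Taking limits in (14) and using $z^*=-g(x^*)$ gives (12). If instead the algorithm stops, then $p=0$ and $c=0$, and (14) gives (12) directly. ∎

## 4. A counterexample for the true slope

The condition in part (ii) does not follow from the other hypotheses. In a wide tube $\bar D$ can be positive, and Step 4b then detects nothing.

**Proposition 4:** For each $\sigma\in(0,1/2)$ there are a $C^\infty$ problem with $n=m=2$, a compact convex set $\mathcal G$ on which A1–A3 hold with $B^k$ the identity, an initial point and an initial $\eta>0$ with the following property. For every $d>0$, the algorithm with $\Delta=\bar D$ always accepts $\alpha=1$ in Step 4c and stays in $\mathcal G$, but has no limit point in $\mathcal C_0$.

None of the three conventions of Section 3 comes into play in this run. It therefore contradicts the theorem of BTK as printed.

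**Proof:** *The problem.* Choose $T>2$ with $1/T<2(1-2\sigma)$, and put $\tau=\sqrt{2T-1}$. Identify $\mathcal R^2$ with the complex plane and write $s=|x|^2$. Let $\chi\ge0$ be a $C^\infty$ function equal to $0$ for $s\le1$ and to $1$ for $s\ge2$. Define

$$\omega(s)=\frac{s-1+i\tau}{s},\qquad h(s)=\frac12\int_0^s\chi(r)\,\omega(r)\,dr,\qquad g(x)=x\exp h(s).$$

The real derivative $g'(x)=\nabla g(x)^{\mathrm t}$ acts on the direction $x\zeta$, for complex $\zeta$, by

$$g'(x)[x\zeta]=g(x)\big(\zeta+2s\,h'(s)\operatorname{Re}\zeta\big). \tag{15}$$

Since $\operatorname{Re}h'\ge0$, the last factor vanishes only for $\zeta=0$. Also $g(x)=x$ near $0$. So $g'(x)$ is invertible everywhere, and A1 holds on $\mathcal G=\{(x,0):|x|^2\le T\}$.

Let $f=-Me^{\mathrm t}g$. For large $M$, the Newton step $\delta=-g'(x)^{-1}g(x)$ solves (2) throughout $\mathcal G$, with multiplier $Me-\nabla g(x)^{-1}\delta>0$. The active gradients are independent, complementarity is strict and the Hessian is the identity, so A2 holds. The origin is a first order point, so A3 holds.

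On $\mathcal G$ we have $q=0$ and $\bar\lambda=Me$. The slacks therefore stay zero, and

$$\psi_d(x,0)=\frac{|\delta|^2}{d},\qquad \psi_d^k(x+\delta,0)=\frac{|g'(x)^{-1}g(x+\delta)|^2}{d},\qquad D=-\frac{2|\delta|^2}{d}.$$

*The full step.* Let $2<s\le T$, so that $2h'(s)=\omega(s)$. Taking $\zeta=\omega-1$ in (15) shows that $\delta=(\omega-1)x$. Hence $x+\delta=\omega x$ and $|\delta|^2=2T/s$. The new value $s_+=|x+\delta|^2=s-2+2T/s$ satisfies

$$T-s_+=(1-2/s)(T-s). \tag{16}$$

For $\alpha=1$, condition (7) reads

$$|g'(x)^{-1}g(\omega x)|^2<(1-2\sigma)\,2T/s, \tag{17}$$

which does not involve $d$. On the circle $s=T$ we have $|\omega|=1$, so $g(\omega x)=\omega g(x)$. Taking $\zeta=\omega/T$ in (15) then gives $g'(x)^{-1}g(\omega x)=\omega x/T$. On this circle the left side of (17) is thus $1/T$, and (17) holds by the choice of $T$. By continuity it holds on an annulus $s_0\le s\le T$ with $2<s_0<T$.

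*The run.* Start with $|x^0|^2=s_0$, $z^0=0$ and $\eta>\max_{\mathcal G}|g|^2$. By (16) and (17), Step 2 returns $\alpha=1$ whenever $s_0\le s<T$, and then $s<s_+<T$. Since $\psi_d=2T/(ds)$ strictly decreases, Step 4a is not taken. The derivative of $s$ along $\delta$ is $2s\operatorname{Re}(\omega-1)=-2$, so

$$\bar D=\frac{4T}{d\,s^2}>0.$$

Hence Step 4b is not taken either, whatever positive constant multiplies $\bar D$ in its test. Every step is accepted in Step 4c, and (16) gives $|x^k|^2\to T$. Each limit point has $x^*\ne0$ and $z^*=0$, so $\bar c(w^*)=g(x^*)\ne0$. ∎

Along this run the decrease in $\psi_d$ tends to zero while $D\to-4/d$. The test with the frozen slope would therefore detect the stagnation and reduce $\eta$.

## References

U. Ascher and M. R. Osborne (1987), 'A note on solving nonlinear equations and the natural criterion function', *Journal of Optimization Theory and Applications* **55**, 147–152.

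P. T. Boggs and J. W. Tolle (1995), 'Sequential quadratic programming', *Acta Numerica* **4**, 1–51.

P. T. Boggs, A. J. Kearsley and J. W. Tolle (1999), 'A global convergence analysis of an algorithm for large-scale nonlinear optimization problems', *SIAM Journal on Optimization* **9**, 833–862.

P. T. Boggs, J. W. Tolle and A. J. Kearsley (1995*a*), On the convergence of a trust region SQP algorithm for nonlinearly constrained optimization problems, Manuscript dated July 21, 1995, National Institute of Standards and Technology.

P. T. Boggs, J. W. Tolle and A. J. Kearsley (1995*b*), A basic global convergence analysis of a large scale algorithm for general nonlinear programming problems, Internal report, National Institute of Standards and Technology.

R. Fletcher (1970), A class of methods for nonlinear programming with termination and convergence properties, in *Integer and Nonlinear Programming* (J. Abadie, ed.), North-Holland, Amsterdam.

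F. Goyens, A. Eftekhari and N. Boumal (2024), Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian, arXiv:2204.01448.

M. J. D. Powell and Y. Yuan (1986), 'A recursive quadratic programming algorithm that uses differentiable exact penalty functions', *Mathematical Programming* **35**, 265–278.
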